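\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Semidefinite Formulations in the Dual Algorithm for Dividend, Capital Injection and Reinsurance Problems}
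\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}.
The dual algorithm of Goreac, Li and Xu optimises over polynomials of degree at most $2r$ that satisfy one generator inequality for each reinsurance treaty. We ask whether these constraints can be replaced by finitely many linear matrix inequalities, with auxiliary variables allowed. For proportional treaties with minimal retention in $(0,1)$, the generator inequalities cannot be so replaced once $r$ is large. This holds for every positive, non-constant claim size with an exponential moment and every positive, non-decreasing polynomial premium. Moreover, a relaxation of size $N$ must violate the inequalities by at least $e^{-KN^2}$. When the sign and slope constraints are included, a sharp threshold appears. Take bounded claims whose smallest value is isolated, excess-of-loss or arbitrary treaties, and an expected-value premium whose loading factor $\rho$ exceeds $1+q/\lambda$, where $q$ is the discount rate and $\lambda$ the claim rate. Then an exact formulation exists for every $r$ if and only if the unit cost of injected capital is at most $\rho$.

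\section{Preliminaries}
\subsection{Introduction}

Consider an insurer whose claims $C_i$ arrive at the jump times $\tau_i$ of a Poisson process of rate $\lambda$. The insurer retains the part $u(C_i)$ of each claim, pays dividends $L$ and raises capital $I$ at a unit cost $k>1$. The reserve and the gain, discounted at rate $q>0$ up to bankruptcy, are
\[
X^\pi_t=x+\int_0^tp^{u_s}(X^\pi_s)\,ds-\sum_{\tau_i\le t}u_{\tau_i}(C_i)-L_t+I_t,
\qquad
\E_x\Big[\int_0^{\sigma^\pi_{0-}}e^{-qs}(dL_s-k\,dI_s)\Big].
\]
Goreac, Li and Xu \cite{GLX} attach to this problem a dual linear program. Its unknown is a non-negative test function $\phi$, subject to bounds on $\phi'$ and to the generator inequalities $\cL^u\phi\le0$. Their algorithm takes $\phi$ to be a polynomial and expresses the constraints as linear matrix inequalities (LMI).

For a single treaty $u$, the passage to LMI loses nothing, because the state is one-dimensional. However, the backward step \cite[Section 5.3.5]{GLX} carries one LMI for each treaty, and the usual classes contain a continuum of treaties. For proportional treaties, \cite[Example 5.1]{GLX} observes that $\cL^u\phi$ is also polynomial in the retained proportion. One may then hope to turn the step into one finite semidefinite program. We show that this fails in general, whatever certificates and auxiliary variables are used.

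The control problem combines reinsurance as in \cite{AM} with optional capital injections as in \cite{AGLW}. The numerical method belongs to the moment approach of \cite{LHPT,HWL}. Convergence rates for that approach are given in \cite{KHJ,STL}, and degree bounds for sum-of-squares certificates in \cite{TB}. These works concern particular hierarchies.

The first convex semialgebraic sets with no semidefinite formulation at all are due to Scheiderer \cite{Sch}. Later examples include separable states \cite{Faw}, copositive matrices \cite{BKT} and certain hyperbolicity cones \cite{OAI}. The idea of magnifying a valid inequality near a generic point, until a polynomial that is not a sum of squares appears, is Scheiderer's. We follow the elementary form given to it by Fawzi \cite{Faw}, which uses the factorisation of Gouveia, Parrilo and Thomas \cite{GPT}. Ahmadi, Dibek and Hall \cite[Theorem 3.2]{ADH} found a non-negative polynomial of the form $A(X)+B(Y)+\gamma XY$ that is not a sum of squares, and we use a polynomial of this form. Counting the solutions of optimality conditions in order to bound the size of an exact formulation is the method of Fawzi and Safey El Din \cite{FS}.

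\medskip
\noindent\textbf{Contributions and positioning.}
\begin{enumerate}
\item Theorem \ref{ThmCone} concerns proportional treaties with minimal retention $a_0\in(0,1)$. In all large degrees, the generator inequalities have no finite LMI description. This holds for every claim law and premium allowed by Assumption \ref{Ass}, which includes exponential claims. The main difficulty is that the functions $(x,u)\mapsto\cL^u\phi(x)$ form a thin family. For standard exponential claims, for instance, $W=\E\phi(x-uC)$ always solves $\partial_u(W+u\,\partial_xW)=0$, so its Taylor coefficients cannot be prescribed freely.
\item Theorem \ref{ThmBack} treats the complete feasible set, for bounded claims with an isolated smallest value and a loading factor $\rho>1+q/\lambda$. With excess-of-loss or arbitrary treaties, this set has an LMI description in every degree exactly when $k\le\rho$. With proportional treaties and a second isolated claim value, the description fails above an explicit cost $k^*$.
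\item Both negative results are quantitative: accuracy $\varepsilon$ requires size at least of order $\sqrt{\log(1/\varepsilon)}$. The obstructions in \cite{Sch,Faw,BKT} exclude exact formulations only. Proposition \ref{PropQuant} extends the magnification argument to approximate ones.
\end{enumerate}
The lower bounds concern descriptions of the feasible sets, valid for all linear objectives at once. They do not bound the cost of computing one optimal value. The degree from which they apply is not made explicit.

\medskip
\noindent\textbf{Organisation.}
Section \ref{S2} defines the constraint sets. Section \ref{S3} states the general obstruction. Sections \ref{S4} and \ref{S5} apply it to the generator inequalities and to the complete backward step. The longer proofs are collected in the Appendix.

\subsection{Notations}
\begin{itemize}
\item $\R_n[y]$ is the space of real polynomials of degree at most $n$. For a polynomial $\phi$, $|\phi|$ is the largest absolute value of its coefficients.
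\item For symmetric matrices, $\langle A,B\rangle=\tr(AB)$, and $A\succeq0$ (resp.\ $A\succ0$) means positive semidefinite (resp.\ definite). Matrices carry the Frobenius norm.
\item $\mathrm{Leb}$ is the Lebesgue measure. In proofs, $K$ is a positive constant that may change from line to line.
\end{itemize}

\section{Description of the Problem}\label{S2}
\subsection{Basic Assumptions}

We fix $\lambda,q>0$, $k>1$ and a maximal reserve $b>0$, denoted by $x^{\max}$ in \cite{GLX}.

\begin{assumption}\label{Ass}
The following conditions are in force in all statements.

\noindent\textbf{[A$_C$]}: The generic claim $C$ is positive, is not almost surely constant, and satisfies $\E e^{2\theta C}<\infty$ for some $\theta>0$.

\noindent\textbf{[A$_p$]}: The premium $p(y,x)$ is a polynomial, non-negative and non-decreasing in each variable on $\R_+^2$, with $\E\,p(C,0)>0$.
\end{assumption}

A treaty is a Borel function with $0\le u(y)\le y$. The class $\cR$ of available treaties is one of the three used in \cite{GLX}:
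\begin{itemize}
\item $\cR_A$, the class of all treaties;
\item $\cR_{XL}$, the treaties $y\mapsto\min\{y,m\}$ with $m\ge0$;
\item $\cR_P^{a_0}$, the treaties $y\mapsto uy$, identified with the number $u\in[a_0,1]$.
\end{itemize}
We put $p^u(x)=\E\,p(u(C),x)$ and
\[
G_\phi(x,u):=-\cL^u\phi(x)=(\lambda+q)\phi(x)-p^u(x)\phi'(x)-\lambda\,\E\phi(x-u(C)).
\]

\subsection{The Constraint Sets and Their Lifts}

For $r\ge1$ and $\varepsilon\ge0$, let
\begin{align*}
\bC_r(\varepsilon)&:=\{\phi\in\R_{2r}[y]:\ \cL^u\phi(x)\le\varepsilon\ \text{ for all }x\in[0,b],\ u\in\cR\},\qquad \bC_r:=\bC_r(0),\\
\bF_r&:=\{\phi\in\bC_r:\ \phi\ge0\text{ on }\R,\quad \phi'\le k\text{ on }(-\infty,b],\quad\phi'\ge1\text{ on }[0,b]\}.
\end{align*}
The set $\bF_r$ is the polynomial version, truncated at $b$, of the set $\bF$ in \cite[Corollary 5.1]{GLX}. The implementation in \cite{GLX} also relaxes the slope bounds slightly and drops the upper one below a level $x^{\min}$. Every such variant lies between $\bF_r$ and $\bC_r$, so the lower bound of Section \ref{S5} covers it.

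\begin{definition}
A subset $S$ of a finite-dimensional space has a \emph{lift of size} $N\ge1$ if
\[
S=\{\Pi(w):\ w\in\mathcal A,\ M(w)\succeq0\}.
\]
Here $\mathcal A$ is a finite-dimensional affine space, $\Pi$ is affine, and $M$ is an affine map into the symmetric $N\times N$ matrices.
\end{definition}

A finite system of LMI gives a block-diagonal $M$ whose size is the sum of their sizes. Linear equations and auxiliary variables are free, and the coefficients may be arbitrary real numbers.

We recall the Markov--Luk\'acs theorem \cite[Section 1.21]{Sz}. A polynomial of degree at most $2r$ that is non-negative on $[0,b]$ equals $\sigma_0+y(b-y)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2r$ and $2r-2$. In degree at most $2r-1$, the forms are $y\sigma_0+(b-y)\sigma_1$ on $[0,b]$ and $\sigma_0+(b-y)\sigma_1$ on $(-\infty,b]$, with $\deg\sigma_i\le2r-2$. Gram matrices turn these into lifts of sizes $2r+1$, $2r$ and $2r$. Hence finitely many treaties always lead to a finite lift.

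\section{A Quantitative Obstruction}\label{S3}
\subsection{The Lower Bound}

We give the monomial $X^iY^j$, the pair $(i,j)$ and the derivative $\partial_X^i\partial_Y^j$ the \emph{weight} $3i+2j$. Let $\Gamma=\{0,\dots,4\}\times\{0,\dots,6\}$, and let $\Delta_1,\Delta_2$ be the forward differences on this grid.

\begin{lemma}\label{LemH}
There are a polynomial $H(X,Y)=X^4-4XY+B(Y)$, with $B$ of degree $6$ and leading coefficient $\kappa>0$, and constants $c_H,\eta>0$, with the following properties.
\begin{enumerate}
\item $H\ge c_H(1+X^4+Y^6)$ on $\R^2$.
\item No map $f$ from $\Gamma$ to a Euclidean space satisfies all of
\[
\big||f|^2-H\big|\le\eta,\qquad|\Delta_1^3f|\le\eta,\qquad|\Delta_2^4f|\le\eta
\]
at every point of $\Gamma$ where the left-hand sides are defined.
\end{enumerate}
\end{lemma}

We fix this $H$. In the next statement, $\cQ\subset\R^2$ is compact and $\phi\mapsto G_\phi$ may be any linear map from $\R[y]$ to the polynomials on $\R^2$. We say that a family $(\phi^\delta)_{0<\delta<\delta_0}$ \emph{blows up to $H$ at $\xi$} if its degrees and coefficients are bounded and
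\[
\lim_{\delta\to0}\delta^{-12}G_{\phi^\delta}\big(\xi+(\delta^3X,\delta^2Y)\big)=H(X,Y)\qquad\text{for all }(X,Y)\in\R^2 .
\]

\begin{proposition}\label{PropQuant}
Let $\mathcal K\subset\R[y]$ and $\mathcal K_n=\{\phi\in\mathcal K:\deg\phi\le n,\ |\phi|\le n\}$. Assume that the set of interior points of $\cQ$ at which some family in $\mathcal K$ blows up to $H$ is not Lebesgue-null. Then there are $n$ and $K$ such that the following holds. If $S\supset\mathcal K_n$ has a lift of size $N$, $\varepsilon\ge0$, and $G_\phi\ge-\varepsilon$ on $\cQ$ for every $\phi\in S$, then
\[
\varepsilon\ge e^{-KN^2}.
\]
\end{proposition}

Both results are proved in Section \ref{AppQuant}. A lift writes $G_\phi+2\varepsilon$ as the squared norm of a matrix-valued function. For a suitable choice of this function, its finite differences change sign at most $e^{KN^2}$ times along each horizontal or vertical line. On most small grids it is therefore almost polynomial, which Lemma \ref{LemH} forbids.

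\subsection{Degenerate Contact Points}

It is easier to build smooth test functions than polynomial ones. Let $\cE$ be the space of $C^8$ functions on $\R$ whose derivatives of order at most $8$ grow at most polynomially, with the norm $\max_{j\le8}\sup_y e^{-\theta|y|}|\phi^{(j)}(y)|$.

A \emph{chart} is a compact convex polygon $\cQ\subset\R^2$ whose points label pairs $(x,u)\in[0,b]\times\cR$, in such a way that $\phi\mapsto G_\phi$ maps polynomials to polynomials and is continuous from $\cE$ to $C^7(\cQ)$. Given an interior point $\xi$, we write the points of $\cQ$ as $\xi+(X,Y)$ and put $\ell=|X|^{1/3}+|Y|^{1/2}$.

\begin{definition}
The point $\xi$ is \emph{degenerate}, with \emph{witness} $\phi_0\in\cE$, if
\begin{itemize}
\item[(D1)] $G_{\phi_0}=X^4+\kappa Y^6+O(\ell^{13})$, and $G_{\phi_0}>0$ on $\cQ\setminus\{\xi\}$;
\item[(D2)] for each monomial $\mathfrak m\in\{1,Y,\dots,Y^5,XY\}$, of weight $w(\mathfrak m)$, some $\phi_{\mathfrak m}\in\cE$ satisfies $G_{\phi_{\mathfrak m}}=\mathfrak m+O(\ell^{w(\mathfrak m)+1})$.
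\end{itemize}
\end{definition}

\begin{lemma}\label{LemPoly}
Polynomials are dense in $\cE$. If $\xi$ is degenerate with witness $\phi_0$, there are $L,K,e_0>0$ with the following property. For every polynomial $P$ with $e:=\|G_P-G_{\phi_0}\|_{C^7(\cQ)}\le e_0$, some family $(\phi^\delta)$ blows up to $H$ at $\xi$ and satisfies
\[
G_{\phi^\delta}\ge0\text{ on }\cQ,\qquad\deg(\phi^\delta-P)\le L,\qquad|\phi^\delta-P|\le K(e+\delta).
\]
\end{lemma}

See Section \ref{AppPoly} for the proof.

\section{The Generator Inequalities under Proportional Reinsurance}\label{S4}

\begin{theorem}\label{ThmCone}
Let Assumption \ref{Ass} hold, and let $\cR=\cR_P^{a_0}$ with $0<a_0<1$. There are $r_0$ and $K$, depending on the model, such that the following holds for all $r\ge r_0$ and $\varepsilon\ge0$. If $S$ has a lift of size $N$ and
\begin{equation}\label{Sandwich}
\{\phi\in\bC_r:\ |\phi|\le1\}\subset S\subset\bC_r(\varepsilon),
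\end{equation}
then $\varepsilon\ge e^{-KN^2}$. In particular, $\bC_r$ has no lift of any size.
\end{theorem}

The proof is in Section \ref{AppCone}. For $a_0=1$ there is no reinsurance, and $\bC_r$ has a lift for every $r$. Thus an arbitrarily short interval of proportions is enough to rule out an exact formulation.

The theorem also bears on the forward step \cite[Section 5.3.3]{GLX}. There, the occupation measure $\gamma_1$ enters the balance equations only through the numbers $\int\cL^u(y^\alpha)\,d\gamma_1$.

\begin{corollary}
In the setting of Theorem \ref{ThmCone}, let $r\ge r_0$. The closure of the cone
\[
\Big\{\Big(\int\cL^u(y^\alpha)(x)\,\gamma(dx,du)\Big)_{0\le\alpha\le2r}:\ \gamma\text{ a finite positive measure on }[0,b]\times[a_0,1]\Big\}
\]
has no lift.
\end{corollary}

\begin{proof}
Its polar cone is $\bC_r$. By semidefinite duality, the polar of a cone with a lift has a lift \cite{BTN}.
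\end{proof}

\begin{remark}\label{RemGrid}
\begin{enumerate}
\item Approximate lifts do exist. Fix $r$, require $|\phi|\le1$, and impose the generator inequality at $m+1$ equally spaced proportions. This set has a lift of size $O(m)$. Since $\partial_u^2G_\phi$ is bounded on it, linear interpolation gives \eqref{Sandwich} with $\varepsilon=O(m^{-2})$. The least size for accuracy $\varepsilon$ therefore lies between constant multiples of $\sqrt{\log(1/\varepsilon)}$ and $\varepsilon^{-1/2}$.
\item Putinar or Schm\"udgen certificates in the two variables $(x,u)$ define a set with a lift at each order. For $r\ge r_0$, no order certifies all of $\bC_r$.
\end{enumerate}
\end{remark}

\section{The Complete Backward Step}\label{S5}

The slope constraints remove many test functions, and they may remove all those responsible for Theorem \ref{ThmCone}. Whether they do depends on the prices of reinsurance and of capital. In this section the claims are bounded, $\mu=\E C$, and
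\begin{equation}\label{EV}
p(y,x)=c+\rho\lambda y,\qquad c\ge0,\quad\rho>1.
\end{equation}
Ceding one unit of expected claims then costs $\rho$.

For the lower bound we need the following condition.

\smallskip
\noindent\textbf{[A$_{\rm iso}$]}: The smallest point $y_1$ of the support of $C$ is isolated. Let $y_2$ be the smallest of the remaining points. If $\cR=\cR_P^{a_0}$, then $y_2$ is also isolated and $0\le a_0<1$.
\smallskip

\noindent The requirements on the support are met by every finitely supported law allowed by [A$_C$], such as an empirical distribution. Put $\rho_0=1+q/\lambda$ and
\[
k^*:=\rho\quad\text{if }\cR\in\{\cR_{XL},\cR_A\},\qquad\quad k^*:=\frac{\rho\mu-\rho_0y_1}{\mu-y_1}\quad\text{if }\cR=\cR_P^{a_0}.
\]

\begin{theorem}\label{ThmBack}
Let $C$ be bounded and satisfy {\rm[A$_C$]}, and let $p$ be given by \eqref{EV}.
\begin{enumerate}
\item If $k\le\rho$, then $\bF_r$ has a lift of size $7r+2$, for every $r$ and each of the three classes of treaties.
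\item Assume {\rm[A$_{\rm iso}$]}, $\rho>\rho_0$ and $k>k^*$. There are $r_0$ and $K$ such that, for $r\ge r_0$ and $\varepsilon\ge0$, every set $S$ with a lift of size $N$ and
\[
\bF_r\subset S\subset\bC_r(\varepsilon)
\]
satisfies $\varepsilon\ge e^{-KN^2}$. In particular, no set between $\bF_r$ and $\bC_r$ has a lift.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{AppBack}. For two of the three classes, the two assertions leave no gap.

\begin{corollary}
In the setting of Theorem \ref{ThmBack}, let $\cR$ be $\cR_{XL}$ or $\cR_A$, and assume {\rm[A$_{\rm iso}$]} and $\rho>1+q/\lambda$. Then $\bF_r$ has a lift for every $r$ if and only if $k\le\rho$.
\end{corollary}

\begin{example}
Let $C$ be $1$ or $2$ with equal probabilities, and take $\lambda=1$, $q=0.05$ and $\rho=1.2$. With excess-of-loss treaties, $\bF_r$ has a lift for every $r$ exactly when $k\le1.2$. With proportional treaties and $a_0<1$, it has one when $k\le1.2$, and has none for large $r$ when $k>1.5$.
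\end{example}

\begin{remark}
In \cite[Section 5.3.4]{GLX}, feasibility is restored by adding a small constant to the test function. Such inner approximations are covered as well. If $\bF_r+\varepsilon/q\subset S\subset\bC_r$, then the second assertion of Theorem \ref{ThmBack} applies to $S-\varepsilon/q$.
\end{remark}

\section*{Conclusions}

In the models considered here, the LMI reduction of \cite{GLX} is exact for finitely many treaties, and also when capital costs no more than reinsurance. Under the hypotheses of our lower bounds, every finite semidefinite description of the constraints adds an error to the one caused by truncating the degree.

Several questions remain open. The two bounds in Remark \ref{RemGrid} do not match, and we have no explicit value of $r_0$. For proportional treaties, Theorem \ref{ThmBack} leaves out the range $\rho<k\le k^*$. For exponential claims we treat $\bC_r$ with $a_0>0$; we do not decide the case $a_0=0$ or the case of $\bF_r$.

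\section{Appendix}
\subsection{Proofs of Lemma \ref{LemH} and Proposition \ref{PropQuant}}\label{AppQuant}

\begin{proof}[Proof of Lemma \ref{LemH}]
Let $B_0$ be the polynomial of degree at most $5$ that agrees with $3|Y|^{4/3}$ in value and first derivative at $Y=1,8,27$. Let $Z(Y)=(Y-1)(Y-8)(Y-27)$. The quotient $(3|Y|^{4/3}-B_0)/Z^2$ extends continuously to $\R$ and vanishes at infinity, so it is bounded above by some $\kappa>0$. Since $\min_X(X^4-4XY)=-3|Y|^{4/3}$, the polynomial
\[
H_0=X^4-4XY+B_0(Y)+\kappa Z(Y)^2
\]
is non-negative.

Suppose that $H_0=|f|^2$ for a vector-valued polynomial $f$. Terms of top weight cannot cancel in a sum of squares, so $f$ has weight at most $6$. Thus $f=\alpha X^2+\beta(Y)X+\gamma(Y)$, with $\alpha$ constant and $\beta$ affine. For $t\in\{1,2,3\}$,
\[
H_0(X,t^3)=(X-t)^2(X^2+2tX+3t^2).
\]
Hence $f(X,t^3)=(X-t)(\alpha X+v)$, where $|\alpha|=1$, $\alpha\cdot v=t$ and $|v|^2=3t^2$. It follows that $|\beta(t^3)|^2=|v-t\alpha|^2=2t^2$. The convex function $|\beta|^2$ therefore takes the values $2,8,18$ at $1,8,27$. This is impossible, because the successive slopes $6/7$ and $10/19$ decrease.

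The sums of squares of degree at most $6$ form a closed cone. So $H=H_0+\kappa_0$ is not a sum of squares for some $\kappa_0>0$. It is positive, and its part of top weight is $X^4+\kappa Y^6$. This gives assertion 1.

Suppose that assertion 2 fails for every $\eta>0$. As $\Gamma$ has $35$ points, the maps may be taken with values in $\R^{35}$. By compactness, some $f$ satisfies $|f|^2=H$, $\Delta_1^3f=0$ and $\Delta_2^4f=0$ on $\Gamma$. This $f$ is the restriction of a polynomial of degree at most $2$ in $X$ and at most $3$ in $Y$. Then $|f|^2-H$ has degrees at most $4$ and $6$ and vanishes on $\Gamma$, so it is zero. This makes $H$ a sum of squares, a contradiction.
\end{proof}

The next proof uses two classical facts.
\begin{itemize}
\item \emph{Semidefinite duality} \cite{BTN}. Suppose that $M(w_0)\succ0$ for some $w_0$. Then an affine function that is non-negative on $\{M\succeq0\}$ equals $\langle A,M(\cdot)\rangle+\beta$ for some $A\succeq0$ and $\beta\ge0$.
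\item \emph{Milnor's bound} \cite{Mil}. A subset of $\R^v$ defined by any number of polynomial equations of degree at most $d$ has at most $d(2d-1)^{v-1}$ connected components.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{PropQuant}]
\emph{Step 1: choice of the scale.}
Choose open axis-parallel squares with $\overline\Omega\subset\Omega'\subset\cQ$, such that the blow-up points in $\Omega$ do not form a null set. For integers $n,m\ge1$ and $\delta=1/m$, let $O_{n,m}$ be the open set of those $\xi\in\Omega$ for which some $\phi\in\mathcal K_n$ satisfies
\begin{equation}\label{Near}
\big|\delta^{-12}G_\phi\big(\xi+(\delta^3i,\delta^2j)\big)-H(i,j)\big|<\eta/2\qquad\text{for all }(i,j)\in\Gamma .
\end{equation}
Every blow-up point in $\Omega$ lies in $\bigcup_n\bigcap_{m\ge n}O_{n,m}$. We can therefore fix $n$ and $\alpha>0$ such that $\mathrm{Leb}(O_{n,m})>\alpha$ for all $m\ge n$.

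Let $m=\lceil e^{K_0N^2}\rceil$, where $K_0$ is a large constant chosen in Step 4. In particular, $m\ge n$ and the grids in \eqref{Near} lie in $\Omega'$. The constants $K$ and $K_1$ below do not depend on $K_0$, $N$, $S$ or $\varepsilon$. It suffices to prove that $\varepsilon>\eta\delta^{12}/4$. Suppose otherwise. Increasing $\varepsilon$, we may assume that $\varepsilon=\eta\delta^{12}/4$.

There are finitely many $\phi_l\in\mathcal K_n$ such that, on a set $O\subset\Omega$ of measure greater than $\alpha$, each point satisfies \eqref{Near} with one of them. Write $\phi_l=\Pi(w_l)$ with $M(w_l)\succeq0$.

\emph{Step 2: a canonical factorisation.}
We modify the lift in three ways, none of which enlarges $S$ or removes a point $w_l$.

First, restrict $\mathcal A$ to $\Pi^{-1}(\R_n[y])$. Second, choose $T>\max_l\tr M(w_l)$ and append the diagonal entry $T-\tr M(w)$. The new matrix has constant trace $T$. Third, replace $\mathcal A$ by the affine hull of the new feasible set, and let $w_0$ be a relative interior point of that set. Every $M(w)$, $w\in\mathcal A$, vanishes on $\ker M(w_0)$, so we may restrict the matrices to the range of $M(w_0)$. Now $M(w_0)\succ0$, the trace is still $T$, and the size is at most $N+1$.

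Fix $\xi\in\Omega'$. Apply duality to $w\mapsto G_{\Pi(w)}(\xi)+\varepsilon$, and use $\langle I,M\rangle=T$ to absorb the constants. We find $A\succ0$ such that
\begin{equation}\label{Fact}
\langle A,M(w)\rangle=G_{\Pi(w)}(\xi)+2\varepsilon\qquad\text{for all }w\in\mathcal A .
\end{equation}
The positive semidefinite solutions of \eqref{Fact} form a compact set, since $M(w_0)\succ0$. Let $A(\xi)$ be the one that maximises $\log\det A$, and let $\mathcal W$ be the linear span of $M(\mathcal A)$. By strict concavity,
\begin{equation}\label{Centre}
A(\xi)\text{ is the only solution }A\succ0\text{ of \eqref{Fact} with }A^{-1}\in\mathcal W .
\end{equation}
The map $A(\cdot)$ is semialgebraic, hence measurable. It is bounded, by \eqref{Fact} at $w_0$.

Let $\bar A=\int_{\Omega'}A(\xi)\,d\xi$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $M$ by $\bar A^{1/2}M\bar A^{1/2}$. This preserves \eqref{Fact} and \eqref{Centre}, and gives $\int_{\Omega'}A=I$. Integrating \eqref{Fact}, we obtain
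\begin{equation}\label{Trace}
\tr M(w_l)=\int_{\Omega'}(G_{\phi_l}+2\varepsilon)\le K_1 .
\end{equation}
Put $R=A^{1/2}$. Each entry of $R$ has norm at most $1$ in $L^2(\Omega')$, hence at most $K$ in $L^1(\Omega')$.

\emph{Step 3: the differences of $R$ are usually small.}
Consider either the horizontal direction with $(j,h)=(3,\delta^3)$, or the vertical direction with $(j,h)=(4,\delta^2)$. Restrict an entry $R_{ab}$ to a line of $\Omega'$ in that direction, with parameter $t$. Put
\[
g(t)=\sum_{i=0}^j(-1)^{j-i}\binom ji R_{ab}(t+ih),
\]
on the interval $(t_-,t_+)$ where this is defined.

Introduce real unknowns $t,s,s'$, symmetric matrices $Q_0,\dots,Q_j$, and $W_0,\dots,W_j\in\mathcal W$. Require that $Q_i^4$ solve \eqref{Fact} at the point $t+ih$, and that
\[
Q_i^4W_i=I,\qquad s^2\sum_{i=0}^j(-1)^{j-i}\binom ji(Q_i^2)_{ab}=1,\qquad s'^2(t-t_-)(t_+-t)=1 .
\]
By \eqref{Centre}, these equations force $Q_i^2=R(t+ih)$, and their solution set projects exactly onto $\{g>0\}$. They have $O(N^2)$ unknowns and degree at most $K$. By Milnor's bound, $\{g>0\}$ is a union of at most $e^{KN^2}$ intervals. The same holds for $\{g<0\}$.

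Let $0<\sigma<1$. On each of these intervals that is longer than $2\sigma$, take a smooth cut-off $0\le\chi\le1$ supported in the interval, equal to $1$ at distance at least $\sigma$ from its ends, and with $|\chi^{(j)}|\le K\sigma^{-j}$. As $g$ has constant sign there, moving the differences onto $\chi$ gives
\[
\int\chi|g|=\Big|\int\chi g\Big|\le K(h/\sigma)^j\int|R_{ab}|\,dt\le K\delta^8\sigma^{-4}\int|R_{ab}|\,dt ,
\]
where the last two integrals run over the whole line in $\Omega'$. Apply Markov's inequality, sum over the intervals and integrate over the lines. For every $\tau>0$, the planar measure satisfies
\begin{equation}\label{Bad}
\mathrm{Leb}\{|g|>\tau\}\le e^{KN^2}\big(\sigma+\delta^8\sigma^{-4}\tau^{-1}\big).
\end{equation}

\emph{Step 4: conclusion.}
Take $\sigma=\delta^{1/4}$ and $\tau=\eta\delta^6/((N+1)\sqrt{K_1})$. Sum \eqref{Bad} over the entries of $R$, the two directions and the points of the grid. The points $\xi\in\Omega$ for which one of these differences exceeds $\tau$ on the grid based at $\xi$ have measure at most $e^{KN^2}\delta^{1/4}$. We choose $K_0$ so that this is less than $\alpha$ for all $N\ge1$.

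Some $\xi\in O$ then avoids this set. With the corresponding index $l$, define
\[
f(i,j)=\delta^{-6}R\big(\xi+(\delta^3i,\delta^2j)\big)M(w_l)^{1/2},\qquad(i,j)\in\Gamma .
\]
By \eqref{Fact}, \eqref{Near} and the value of $\varepsilon$, we have $\big||f|^2-H\big|\le\eta$. By \eqref{Trace}, both $|\Delta_1^3f|$ and $|\Delta_2^4f|$ are at most $\delta^{-6}(N+1)\tau\sqrt{K_1}=\eta$. This contradicts Lemma \ref{LemH}.
\end{proof}

\subsection{Proof of Lemma \ref{LemPoly}}\label{AppPoly}

\begin{proof}
A continuous function of polynomial growth is a limit of polynomials in the norm $\sup_y e^{-\theta|y|}|\cdot|$. This is the classical case of Bernstein's approximation problem; see \cite{Lub}. Approximating $\phi^{(8)}$ and integrating eight times from $0$ proves density in $\cE$.

Let $J\phi$ be the vector of the derivatives of $G_\phi$ at $\xi$ of weight at most $12$. If $J\phi=0$, Taylor's formula gives
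\begin{equation}\label{Taylor}
|G_\phi|\le K\|G_\phi\|_{C^7(\cQ)}\,\ell^{13}\quad\text{on }\cQ .
\end{equation}
The map $J$ is continuous and has finite rank, so $J(\R[y])=J(\cE)$ by density. Choose a linear right inverse $\Theta:J(\cE)\to\R_L[y]$, for some $L$.

Put $\tilde P=P+\Theta J(\phi_0-P)$. Then $|\tilde P-P|\le Ke$, and $|G_{\tilde P}-G_{\phi_0}|\le Ke\,\ell^{13}$ by \eqref{Taylor}. By (D1), $G_{\phi_0}/\ell^{12}$ is bounded below by a positive constant on $\cQ\setminus\{\xi\}$. So $\tilde P$ also satisfies (D1), provided $e_0$ is small.

Write $H=X^4+\kappa Y^6+\sum_{\mathfrak m}H_{\mathfrak m}\mathfrak m$, the sum running over the monomials in (D2), and set
\[
\phi^\delta=\tilde P+\sum_{\mathfrak m}H_{\mathfrak m}\,\delta^{12-w(\mathfrak m)}\,\Theta J\phi_{\mathfrak m}.
\]
By (D1), (D2) and \eqref{Taylor},
\[
G_{\phi^\delta}=\delta^{12}H(X/\delta^3,Y/\delta^2)+O\big((\delta+\ell)^{13}\big).
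\]
Hence the family blows up to $H$. By Lemma \ref{LemH}, the main term is at least a positive multiple of $(\delta+\ell)^{12}$. So, for small $\delta$, $G_{\phi^\delta}>0$ on a neighbourhood of $\xi$ that does not depend on $\delta$. On the rest of $\cQ$, $G_{\phi^\delta}$ converges uniformly to $G_{\tilde P}$, which is bounded away from zero there.
\end{proof}

\subsection{Proof of Theorem \ref{ThmCone}}\label{AppCone}

\begin{proof}
By Assumption \ref{Ass}, $\cQ=[0,b]\times[a_0,1]$ is a chart, and on it $p^u(x)>0$ and $\partial_up^u(x)\ge0$. We show that its degenerate points do not form a null set.

Let $\xi=(x_0,u_0)$ be an interior point, $X=x-x_0$ and $Y=u-u_0$. Writing $\phi(y)=\psi(x_0-y)$, we have
\begin{equation}\label{Gpsi}
G_\phi=(\lambda+q)\psi(-X)+p^u(x)\psi'(-X)-\lambda W_\psi(X,u),\qquad W_\psi(X,u):=\E\psi(uC-X).
\end{equation}
Let $T_{ij}\psi=\partial_X^i\partial_u^jW_\psi(0,u_0)$ and $m_t=\E C^t$. Then
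\begin{equation}\label{Growth}
\frac{T_{ij}z^n}{m_nu_0^n}=(-1)^iu_0^{-i-j}e_{ij}(n),\qquad e_{ij}(n):=\frac{n!}{(n-i-j)!}\,\frac{m_{n-i}}{m_n}=O(n^{i+j}),
\end{equation}
because $m_n\ge m_{n-i}m_i$. Let $\mathcal P$ be the space of polynomials $\psi(z)$ divisible by $z^9$. For $\psi\in\mathcal P$, the first two terms of \eqref{Gpsi} are $O(X^8)$.

Fix also a smooth function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$, and put $\psi_{l,h}(z)=z^l\chi(z/h)$. Its derivatives of order $i+j$ are $O(h^{l-i-j})$, and only claims $C\le h/a_0$ contribute at $X=0$. Therefore
\begin{equation}\label{Bump}
\partial_X^i\partial_u^jW_{\psi_{l,h}}(0,u)=(-1)^i\,\E\big[C^j\psi_{l,h}^{(i+j)}(uC)\big]=O(h^{l-i}),
\end{equation}
uniformly in $u\in[a_0,1]$.

To obtain a monomial in (D2), it suffices to show that the corresponding derivative of $G_\phi$ at $\xi$, as a functional of $\phi$, is not a linear combination of the other derivatives of no greater weight.

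\emph{Step 1: the monomials $Y^l$, $0\le l\le5$.}
Every pair $(i,j)\ne(0,l)$ of weight at most $2l$ has $i+j<l$, whereas $e_{0l}(n)\sim n^l$. By \eqref{Growth}, the required independence already holds on $\mathcal P$.

\emph{Step 2: the monomial $XY$.}
Suppose that, at $\xi$ and for all $\phi\in\cE$,
\[
\partial_x\partial_uG_\phi=\alpha\,\partial_u^2G_\phi+\beta\,\partial_xG_\phi+\gamma\,\partial_uG_\phi+\omega\,G_\phi .
\]
The choice $\psi=1$ gives $G_\phi=q$, so $\omega=0$. The choice $\psi=\psi_{2,h}$ with $h\to0$ gives $\beta=\partial_up^u/p^u\ge0$, by \eqref{Gpsi} and \eqref{Bump}. The choice $\psi(z)=(z^+)^{t+1}$ with $t>7$ gives
\[
(\beta u_0-t)\,m_t=(\alpha t+\gamma u_0)\,m_{t+1}.
\]
The function $t\mapsto m_t$ is positive, analytic on $(0,\infty)$ and continuous at $0$. So this identity holds for all $t\ge0$. Taking $t=\beta u_0$ yields $\gamma=-\alpha\beta$, and then $m_t=-\alpha m_{t+1}$ for all $t\ge0$. Hence $m_1^2=m_0m_2$, which means that $C$ is constant. This is excluded, so (D2) holds at every interior point.

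\emph{Step 3: a witness in the variable $u$.}
Let $\mathcal P_0$ consist of those $\psi\in\mathcal P$ with $T_{ij}\psi=0$ for every pair $(i,j)\ne(0,6)$ of weight at most $12$. All these pairs have $i+j\le5$. Let $\mathcal V$ be the span of the corresponding sequences $(e_{ij}(n))_{n\ge9}$. This space is finite-dimensional, does not depend on $u_0$, and consists of sequences that are $O(n^5)$.

For a polynomial $f$, put
\[
Df(t)=\frac1{5!}\int_0^1(1-s)^5f^{(6)}\big(1+s(t-1)\big)\,ds .
\]
Thus $(t-1)^6Df(t)$ is the remainder of the Taylor expansion of order five at $1$. Let $f_\psi(t)=W_\psi(0,u_0t)$. For $\psi\in\mathcal P_0$ we have $f_\psi=(t-1)^6Df_\psi$. We claim that, for every $u_0>a_0$ close enough to $a_0$, some $\psi\in\mathcal P_0$ has $Df_\psi<0$ on all of $[a_0/u_0,1/u_0]$.

Suppose that this fails for a given $u_0$. By the Hahn--Banach theorem, some probability measure $\nu$ on that interval satisfies $\int Df_\psi\,d\nu=0$ for all $\psi\in\mathcal P_0$. On $\mathcal P$, this functional is then a combination of the $T_{ij}$ that define $\mathcal P_0$. Since $f_{z^n}(t)=m_nu_0^nt^n$, formula \eqref{Growth} shows that
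\[
\hat\nu:=\Big(\int D[t^n]\,d\nu\Big)_{n\ge9}\in\mathcal V .
\]
Now $D[t^n]\ge0$ for $t>0$, and $D[t^n]\ge\binom n6$ for $t\ge1$. As $\hat\nu(n)=O(n^5)$, we get $\nu([1,\infty))=0$. So the smallest point of the support of $\nu$ lies in $[a_0/u_0,1)$.

If the claim failed along a sequence $u_0\downarrow a_0$, infinitely many of these smallest points would be distinct. The corresponding measures would be linearly independent. But $\nu\mapsto\hat\nu$ is injective on signed measures with compact support in $(0,\infty)$, because $D[t^9(t-1)^6P]=t^9P$ for every polynomial $P$. This contradicts $\dim\mathcal V<\infty$ and proves the claim.

Fix such a $u_0$. After scaling, we have $\psi_1\in\mathcal P_0$ and $c_1>0$ with
\[
-\lambda W_{\psi_1}=\kappa Y^6+O(\ell^{13}),\qquad-\lambda W_{\psi_1}(0,u)\ge2c_1Y^6\quad\text{for }u\in[a_0,1].
\]

\emph{Step 4: adding $X^4$.}
Let $T$ be the vector of all $T_{ij}$ of weight at most $12$. These have $i\le4$, so $T\psi_{5,h}=O(h)$ by \eqref{Bump}. Let $\cE_0$ be the space of smooth, compactly supported functions that vanish near $0$. We have $\psi_{5,h}-\psi_{5,h'}\in\cE_0$, and $T(\cE_0)$ is finite-dimensional, hence closed. Letting $h'\to0$ gives $T\psi_{5,h}\in T(\cE_0)$.

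Fix a linear right inverse $\Theta_0:T(\cE_0)\to\cE_0$, and put $\psi_2=\psi_{5,h}-\Theta_0T\psi_{5,h}$. Then $\psi_2=z^5$ near $0$ and $T\psi_2=0$. Moreover $\partial_u^6W_{\psi_2}(0,u)=O(h)$ uniformly in $u$, so that $|W_{\psi_2}(0,u)|\le KhY^6$.

Let $\psi=\psi_1+\psi_2/(5p^{u_0}(x_0))$, with $h$ small and fixed. By \eqref{Gpsi},
\[
G_\phi=X^4+\kappa Y^6+O(\ell^{13}),\qquad G_\phi(x_0,u)\ge c_1Y^6\quad\text{for }u\in[a_0,1].
\]
The functions $\psi_1,\psi_2$ do not depend on $x_0$. So these estimates, and the Lipschitz constant of $G_\phi$, are uniform in $x_0\in(0,b)$. Consequently there is $\sigma=\sigma(u_0)\in(0,b)$ such that $G_\phi>0$ at every point of $\cQ\setminus\{\xi\}$ with $|X|\le2\sigma$.

\emph{Step 5: the remaining states.}
Take $0<x_0<\sigma(u_0)$, so that only the states $x>x_0+2\sigma$ remain. Let $\zeta(y)=((y-x_0-\sigma)^+)^{d}$ with $d\ge9$. On $[0,b]$ we have $\zeta'\ge(d/b)\zeta$. For large $d$, therefore,
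\[
G_{-\zeta}\ge p^u\zeta'-(\lambda+q)\zeta\ge\zeta\quad\text{on }\cQ .
\]
Also $G_{-\zeta}=0$ for $x\le x_0+\sigma$. Subtracting a large multiple of $\zeta$ from $\phi$ gives a function $\phi_0$ satisfying (D1).

Thus $(x_0,u_0)$ is degenerate whenever $u_0>a_0$ is close to $a_0$ and $0<x_0<\sigma(u_0)$. By Fubini's theorem, these points are not contained in a null set. By Lemma \ref{LemPoly}, Proposition \ref{PropQuant} applies to $\mathcal K=\bigcup_r\bC_r$. Let $n$ be the integer it provides, and let $2r\ge n$. If $S$ satisfies \eqref{Sandwich}, then $\mathcal K_n\subset nS\subset\bC_r(n\varepsilon)$. Hence $n\varepsilon\ge e^{-KN^2}$, and the theorem follows after enlarging $K$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmBack}}\label{AppBack}

With the premium \eqref{EV}, we have
\begin{equation}\label{Gh}
G_\phi(x,u)=(\lambda+q)\phi(x)-c\phi'(x)-\lambda\,\E\,h_x(u(C)),\qquad h_x(v):=\rho v\phi'(x)+\phi(x-v).
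\end{equation}

\begin{proof}[Proof of assertion 1]
The slope constraints give $h_x'(v)=\rho\phi'(x)-\phi'(x-v)\ge\rho-k\ge0$ for $x\in[0,b]$ and $v\ge0$. So the generator inequality for full retention implies all the others. Each class contains a treaty that equals full retention on the support of $C$. Thus $\bF_r$ is defined by the non-negativity of four univariate polynomials. The Markov--Luk\'acs theorem gives a lift of size $(r+1)+2r+2r+(2r+1)=7r+2$.
\end{proof}

\begin{proof}[Proof of assertion 2]
We speak of case P when $\cR=\cR_P^{a_0}$, and of case X otherwise. Let $\bar y$ be the largest point of the support of $C$ and $\pi_1=\mathbb P(C=y_1)$. Put $\pi_2=\mathbb P(C=y_2)$ in case P and $\pi_2=1-\pi_1$ in case X.

In both cases $k^*\ge\rho>\rho_0$. Define $s$ by the first identity below, so that $s<\rho_0$. In case P, the second identity follows from the definition of $k^*$:
\begin{equation}\label{Slopes}
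\pi_1s+(1-\pi_1)k^*=\rho_0,\qquad\pi_1y_1s+(\mu-\pi_1y_1)k^*=\rho\mu .
\end{equation}

\emph{Step 1: a test function with an open contact set.}
Fix $g\in(1,k/k^*)$ and $\sigma>0$ with $4\sigma<\min\{y_1,y_2-y_1\}$. In case P, take $4\sigma$ also smaller than the distance from $y_2$ to the rest of the support. Choose a smooth $\psi$ with $\psi'\le gk^*$ on $\R$ and
\[
\psi'=\begin{cases}g&\text{on }[-y_1/2,\infty),\\ gs&\text{on }[-y_1-\sigma,-y_1+\sigma],\\ gk^*&\text{on }(-\infty,-y_1-2\sigma].\end{cases}
\]
Put $\tau=\sigma y_1/(2\bar y)$ and $d(x,u)=x+y_1-u(y_1)\ge0$. We define $\cQ$ as follows.
\begin{itemize}
\item In case P, $\cQ$ consists of the pairs in $[0,b]\times[a_0,1]$ with $d\le\tau$. For these, $x-uy\in[-y,-y+\sigma/2]$ for every $y$ in the support. By \eqref{Slopes}, both partial derivatives of $G_\psi$ vanish on $\cQ$. So $G_\psi$ equals a constant $G_0$ there.
\item In case X, $\cQ$ consists of the pairs with $0\le x\le\min\{\tau,b\}$ and $u(y)=\min\{y,m\}$, $y_1\le m\le y_2$. On it, $\E h_x(u(C))=\pi_1h_x(y_1)+\pi_2h_x(m)$. The function $h_x$ built from $\psi$ is non-decreasing. By \eqref{Slopes}, $G_\psi$ equals a constant $G_0$ where $x-m\le-y_1-2\sigma$, which includes $m=y_2$. Hence $G_\psi\ge G_0$ on $\cQ$. The inequality is strict where $x-m\ge-y_1-\sigma$, because there $h_x'(m)=g(\rho-s)>0$.
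\end{itemize}
In both cases we use the affine coordinates $(x-u(y_1),\,x-u(y_2))$, which make $\cQ$ a chart.

Choose a smooth non-increasing function $\omega$ that equals $1$ precisely on $(-\infty,-y_1+\tau/2]$ and vanishes on $[-y_1/2,\infty)$. For $\Lambda>0$, let $\phi_*=\psi+\Lambda\omega+(\lambda\Lambda-G_0)/q$. Then
\[
G_{\phi_*}=G_\psi-G_0+\lambda\Lambda\,\E\big[1-\omega(x-u(C))\big].
\]
If $d\ge\tau$, the expectation is at least $\pi_1(1-\omega(-y_1+\tau))>0$. We fix $\Lambda$ so large that
\begin{equation}\label{Far}
G_{\phi_*}(x,u)\ge1\quad\text{for all }x\in[0,b],\ u\in\cR_A\text{ with }d(x,u)\ge\tau,
\end{equation}
and that $\phi_*\ge1$ on $U:=[-\bar y-1,b+1]$. On $\cQ$ we have $G_{\phi_*}\ge0$. Equality holds on the non-empty open set $\Xi$ of interior points with $d<\tau/2$ and, in case X, $-y_1-3\sigma<x-m<-y_1-2\sigma$.

\emph{Step 2: every $\xi=(\xi_1,\xi_2)\in\Xi$ is degenerate.}
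Let $I_1=(-y_1-\sigma,-y_1+\sigma)$. Let $I_2=(-y_2-\sigma,-y_2+\sigma)$ in case P, and $I_2=(-\bar y-1,-y_1-\sigma)$ in case X. Choose smooth functions $f_1,f_2\ge0$ such that $f_i$ is positive precisely on $I_i\setminus\{\xi_i\}$, and
\[
f_1(y)=(y-\xi_1)^4\ \text{ near }\xi_1,\qquad f_2(y)=\kappa(y-\xi_2)^6\ \text{ near }\xi_2 .
\]
They can be taken as small as we wish in $C^1$. Put $\phi_0=\phi_*-f_1/(\lambda\pi_1)-f_2/(\lambda\pi_2)$. We take them so small that $|f_1'|<\lambda\pi_1g(\rho-s)$ and
\begin{equation}\label{Strict}
\phi_0>0\text{ and }\phi_0'<k\text{ on }U,\qquad\phi_0'=g>1\text{ on }[0,b].
\end{equation}
On $\cQ$,
\[
G_{\phi_0}\ge G_{\phi_*}+f_1(x-u(y_1))+f_2(x-u(y_2)),
\]
and near $\xi$ both sides equal $X^4+\kappa Y^6$. On $\cQ$ we always have $x-u(y_1)\in I_1$. We also have $x-u(y_2)\in I_2$, except at points of case X where $G_{\phi_*}>0$. So the right-hand side vanishes only at $\xi$, and (D1) holds.

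For (D2), take $\phi$ supported near $\xi_i$ and equal to $-(y-\xi_i)^l/(\lambda\pi_i)$ close to that point. Near $\xi$, this gives $G_\phi=X^l$ for $i=1$ and $G_\phi=Y^l$ for $i=2$. Next, let $x_0$ be the state labelled by $\xi$, and take $\phi$ supported near $x_0$ and equal to $(y-x_0)^2$ close to it. Near $\xi$,
\[
G_\phi=(\lambda+q)(x-x_0)^2-2p^u\,(x-x_0),
\]
which is a quadratic polynomial in $(X,Y)$. Its coefficient of $XY$ is
\[
2\rho\lambda\pi_2\quad\text{in case X},\qquad\quad\frac{2\lambda\,[\rho\mu(y_1+y_2)-\rho_0y_1y_2]}{(y_2-y_1)^2}\quad\text{in case P}.
\]
Both are positive, as $\rho>\rho_0$ and $\mu>y_1$. Subtracting pure powers and rescaling leaves $XY$.

\emph{Step 3: treaties outside the chart.}
Let $\phi$ be close to $\phi_0$ in $C^1[-\bar y,b]$, with $G_\phi\ge0$ on $\cQ$. We claim that $G_\phi\ge0$ on all of $[0,b]\times\cR$. For $d\ge\tau$, this follows from \eqref{Far} and $G_{\phi_0}\ge G_{\phi_*}$. That settles case P.

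In case X it remains to treat $x\le\min\{\tau,b\}$. For the function $h_x$ built from $\phi_0$, the sum $h_x(v)+f_2(x-v)/(\lambda\pi_2)$ is non-decreasing in $v$. It has positive derivative where $x-v\in\overline{I_1}$, and it is constant where $x-v\le-y_1-2\sigma$. Two facts follow:
\begin{itemize}
\item on $[0,y_1]$, the only maximiser of $h_x$ is $y_1$, and $h_x'(y_1)>0$;
\item on $[0,\bar y]$, the only maximiser of $h_x$ is $x-\xi_2$, which lies in $(y_1,y_2)$.
\end{itemize}
Now let $h_x$ be built from $\phi$. By compactness, if $\phi$ is close enough to $\phi_0$, then for all these $x$ the maximum on $[0,y_1]$ is still attained at $y_1$, and the maximum on $[0,\bar y]$ is attained at some $m\in[y_1,y_2]$. Every $u\in\cR_A$ therefore satisfies
\[
\E\,h_x(u(C))\le\pi_1h_x(y_1)+\pi_2h_x(m).
\]
By \eqref{Gh}, $G_\phi(x,u)$ is at least the value of $G_\phi$ at a point of $\cQ$. The claim follows.

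\emph{Step 4: polynomials in $\bF_r$.}
Choose a polynomial $P_0$ close to $\phi_0$ in $C^8(U)$. Let $\zeta$ be the increasing affine map of $[-\bar y-\frac12,b+\frac12]$ onto $[-1,1]$, and put $P=P_0+\zeta^{2j}$. The added term is non-negative, decreases on $(-\infty,-\bar y]$, and tends to $0$ in $C^8[-\bar y,b]$ as $j\to\infty$. Since $G_\phi$ depends only on the restriction of $\phi$ to $[-\bar y,b]$, the number $e$ in Lemma \ref{LemPoly} can be made arbitrarily small.

That lemma gives a family $\phi^\delta=P_0+\zeta^{2j}+E^\delta$ that blows up to $H$ at $\xi$, with $\deg E^\delta\le L$ and $|E^\delta|\le K(e+\delta)$. The constants $L,K$ do not depend on $P_0$ or $j$. We take $P_0$ close enough to $\phi_0$, then $j$ large, then $\delta$ small.

By Step 3, $\phi^\delta$ satisfies all the generator inequalities. By \eqref{Strict}, it satisfies the sign and slope constraints of $\bF_r$ at all points of $U$ where they are imposed. Outside $U$, $|\zeta|$ is bounded below by a constant greater than $1$. There, for large $j$, $\zeta^{2j}$ dominates $|P_0+E|$ and $|(\zeta^{2j})'|$ dominates $|P_0'+E'|$, uniformly over $E\in\R_L[y]$ with $|E|\le1$. Hence $\phi^\delta\ge0$ on $\R$ and $(\phi^\delta)'\le k$ on $(-\infty,b]$.

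So, at every point of the open set $\Xi$, a family in $\mathcal K=\bigcup_r\bF_r$ blows up to $H$. Proposition \ref{PropQuant} provides $n$ and $K$. Since $\mathcal K_n\subset\bF_r$ whenever $2r\ge n$, the assertion follows.
\end{proof}

\end{document}
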